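\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,framed}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\mathbf D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\numberwithin{equation}{section}

\begin{document}

\title[The Cost of Removing Incidental Parameter Bias]{The Computational Cost of Removing Incidental Parameter Bias in Sparse Panels with Individual-Specific Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study inference on a common treatment coefficient in a panel partial factor model with $n$ individuals, $T$ periods and $p$ candidate controls. An unknown set of at most $s$ controls matters, and every individual has its own slopes on them. Errors are sub-Gaussian and may be conditionally heteroskedastic. We construct a $k$-step estimator that takes $O(n^2(p+1)^k)$ operations after polynomial-time preprocessing. If the design is well conditioned, the factors are accurately estimated and $s^2\log(np)=o(T)$, its incidental parameter bias is of order at most $(s/T)\{Cs^2\log(np)/T\}^{k/2}$. Conversely, for $k<s$, every statistical query algorithm with at most $\binom{p}{k+1}/n$ queries has worst-case error at least $\frac14(12T)^{-(k+2)/2}$, already in a submodel with independent binary controls and no factors. In that submodel, the query complexity of $\sqrt{nT}$-consistent estimation is $p^{\lfloor a\rfloor+o(1)}$ when $n\asymp T^a$ for a non-integer $a>1$, $s\ge\lfloor a\rfloor$, $s^2\log(np)=T^{o(1)}$ and $\log n=o(\log p)$. A reduction from noisy sparse parities gives a weaker, conditional lower bound for all algorithms. The obstacle is computational: an exhaustive search is consistent even for fixed $T$, provided $T$ exceeds a constant multiple of $s$ and $\log p=o(n)$.
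\end{abstract}

\maketitle

\section{Introduction}

Panel data let a researcher control for differences between individuals without modeling them. Variable selection lets a researcher control for many covariates without knowing which ones matter. Belloni, Chernozhukov, Hansen and Kozbur (2016) combine the two ideas, and the factor-lasso of Hansen and Liao (2019) adds latent factors. In both papers all individuals share the same coefficients on the selected controls. Hansen and Liao (2019, Section 2.2) point out that heterogeneous coefficients would raise an incidental parameter problem, and they leave it open. This paper treats coefficients on the controls that vary across individuals.

The difficulty is visible in the simplest version of the model,
\begin{equation}\label{simple}
y_{it}=\alpha d_{it}+X_{it}'\theta_i+\epsilon_{it},\qquad d_{it}=X_{it}'\gamma_i+\eta_{it},\qquad i\le n,\ t\le T.
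\end{equation}
Here $X_{it}\in\mathbb R^p$, and all $\theta_i$ and $\gamma_i$ are supported on one set $J$ of at most $s$ controls. Pooling is inconsistent even when $J$ is known. For example, with one standardized control that is independent of the slopes, pooled least squares converges to $\alpha+\Cov(\theta_i,\gamma_i)/(\Var\gamma_i+\Var\eta_{it})$. For known $J$ the remedy is classical: project out the relevant controls individual by individual (Chamberlain, 1992; Arellano and Bonhomme, 2012). For unknown $J$, a control with slopes of order $T^{-1/2}$ is hard to detect, yet omitting it can shift the estimate by order $1/T$. This exceeds the standard error $(nT)^{-1/2}$ whenever $n\gg T$, which is the usual shape of a microeconomic panel.

A bias of order $1/T$ is familiar from the incidental parameter literature that began with Neyman and Scott (1948). In smooth low-dimensional models, successive orders of such a bias can be removed cheaply (Hahn and Newey, 2004; Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024). We show that selection bias can also be removed to any order, but that, for a broad class of algorithms, each order has a price. Roughly, every factor $T^{-1/2}$ of bias reduction multiplies the required computation by $p$.

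Our first contribution is a $k$-step estimator. It writes the bias as a sum of $p$ scalars, few of which are nonzero. Each scalar has an estimator whose own bias is again such a sum, and the procedure recurses $k$ times. Suppose the design is well conditioned, the factors are accurately estimated and $s^2\log(np)=o(T)$. The remaining bias is then at most of order $(s/T)\{Cs^2\log(np)/T\}^{k/2}$, with no lower bound on the nonzero slopes (Theorem \ref{t:kstep}). In particular, oracle inference is possible in polynomial time when $n$ is bounded by any fixed power of $T$ and $s^2\log(np)\le T^{1-\delta}$ for some $\delta>0$.

Our second contribution is a matching lower bound. We construct laws of the form (\ref{simple}) in which $\alpha$ is of order $T^{-(k+2)/2}$, although the outcome, the treatment and \emph{any} $k$ controls are mutually independent. Consider algorithms that use the data through approximate averages of individual-level statistics, known as statistical query algorithms. They need more than $\binom p{k+1}/n$ averages to tell these laws from pure noise (Theorem \ref{t:sq}). For $s^2\log(np)=T^{o(1)}$ and $\log n=o(\log p)$, the upper and lower bounds agree in the exponents of both $T$ and $p$. We also show that any sufficiently accurate estimator, of whatever form, solves the noisy sparse parity problem (Theorem \ref{t:parity}). An exhaustive search over sets of controls is free of the bias, even for fixed $T$ (Proposition \ref{p:ex}).

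The closest statistical results concern first-order corrections. These include double selection (Belloni, Chernozhukov and Hansen, 2014), the debiased lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), its average over subsamples (Battey et al., 2018), and debiased group estimators (Mitra and Zhang, 2016). Translated to (\ref{simple}), their guarantees require $n$ to be small relative to $T$. Chetverikov, S{\o}rensen and Tsyvinski (2026) develop higher-order orthogonal moments for the lasso with homogeneous coefficients. Computational barriers have been studied for sparse mixtures by Fan, Liu, Wang and Yang (2018), and for linear functionals of one sparse regression by Xie and Huang (2026). We know of no earlier result that determines a tradeoff between incidental parameter bias and computation.

Section \ref{s:model} presents the model and the algorithm, and Section \ref{s:theory} gives the asymptotic theory. Section \ref{s:lower} contains the lower bounds. Section \ref{s:factor} gives primitive conditions for the factor step and the design. All proofs are in the appendices.

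We write $N=nT$ and $L=\log(np)$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm. Positive constants $c$ and $C$ do not depend on $(n,T,p,s,k)$ and may change between appearances. Limits are taken along arbitrary sequences of data generating processes with $n\to\infty$, so the conclusions are uniform over classes on which the assumptions hold uniformly.

\section{Model and Algorithm}\label{s:model}

\subsection{Panel Partial Factor Model with Individual-Specific Slopes}

We observe $(y_{it},d_{it},X_{it})$ generated by
\begin{align*}
y_{it}&=\alpha d_{it}+\xi_t'f_i+U_{it}'\theta_i+g_i+\nu_t+\epsilon_{it},\\
d_{it}&=\delta_t'f_i+U_{it}'\gamma_i+\zeta_i+\mu_t+\eta_{it},\\
X_{it}&=\Lambda_tf_i+w_i+\rho_t+U_{it}.
\end{align*}
The latent factors $f_i$ have fixed dimension $K\ge0$, and the additive effects are unrestricted. All $\theta_i$ and $\gamma_i$ are supported on a nonrandom unknown set $J$, and a bound $s\ge\max(|J|,1)$ is known. The slopes may depend on the controls and the factors. When they do not vary with $i$, this is the exactly sparse case of the model of Hansen and Liao (2019).

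Arrange each variable as an $n\times T$ matrix, writing $Y$, $D$, $\epsilon$, $\eta$, and $X_j$, $U_j$ for $j\le p$. We identify such matrices with vectors in $\mathbb R^N$. Let $\widehat F$ be an estimate of $F=(f_1,\dots,f_n)'$ computed from $X$, and let $\Pi$ be the projection onto the columns of $(1_n,\widehat F)$. With $M=I_T-1_T1_T'/T$, define the orthogonal projection $Q$ on $\mathbb R^N$ by $QA=(I_n-\Pi)AM$. Set $y=QY$, $d=QD$ and $\widehat U_j=QX_j$.

Interacting control $j$ with individual dummies gives an $N\times n$ block $\bU_j$, defined by $\bU_jb=Q\{\diag(b)\widehat U_j\}$. Let $\theta_{\cdot j}=(\theta_{1j},\dots,\theta_{nj})'$ and define $\gamma_{\cdot j}$ likewise. Then
\begin{equation}\label{block}
y=\alpha d+\sum_{j=1}^p\bU_j\theta_{\cdot j}+r_y+Q\epsilon,\qquad d=\sum_{j=1}^p\bU_j\gamma_{\cdot j}+r_d+Q\eta.
\end{equation}
The error from the factor step is
\begin{equation}\label{ry}
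r_y=Q\Big\{F\Xi'-\sum_{j\in J}\diag(\theta_{\cdot j})(\widehat U_j-U_jM)\Big\},\qquad\Xi=(\xi_1,\dots,\xi_T)',
\end{equation}
and $r_d$ is defined in the same way from $\delta_t$ and $\gamma_i$.

\subsection{Estimation Algorithm}

We first decorrelate the blocks, in the manner of Cai, Liu and Luo (2011). Let $\widehat\Sigma_{jl}=\operatorname{tr}(\bU_j'\bU_l)/N$. Choose $\widehat\Theta$ to minimize the largest absolute entry of $\widehat\Theta\widehat\Sigma-I_p$, subject to every row of $\widehat\Theta$ having $\ell_1$ norm at most a constant $\bar C$. Put
\begin{equation}\label{R}
\bZ_j=\sum_{l=1}^p\widehat\Theta_{jl}\bU_l,\qquad R_{jl}=\bZ_j'\bU_l/T-1\{j=l\}I.
\end{equation}

Let $H_m$ keep the $m$ blocks of largest norm in a collection and set the others to zero. Scalars count as blocks. Preliminary estimates come from a version of iterative hard thresholding (Blumensath and Davies, 2009). Given a response $z\in\mathbb R^N$, set $c_j=\bZ_j'z/T$ and iterate
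\begin{equation}\label{iht}
b^{(0)}=0,\qquad b^{(h+1)}=H_m\Big\{\Big(c_j-\sum_lR_{jl}b^{(h)}_l\Big)_j\Big\}.
\end{equation}
The output is $b^{(h_0+1)}$, where $h_0\ge0$ is the least integer with $2^{-h_0}\max_j\|c_j\|\le T^{-1/2}$.

Let $\widehat\gamma$ be the output for $z=d$ and $m=s$, and let $v=d-\sum_j\bU_j\widehat\gamma_j$. We add this residual as a block with index $0$:
\[
\bU_0=v/\sqrt n,\qquad\bZ_0=(N/\|v\|^2)\bU_0.
\]
The matrices $R_{jl}$ are defined by (\ref{R}) for $0\le j,l\le p$, so $R_{00}=0$. Now $y=\sum_{j=0}^p\bU_j\beta_j+r_y+Q\epsilon$, where $\beta_0=\sqrt n\alpha$ and $\beta_j=\theta_{\cdot j}+\alpha\widehat\gamma_j$. At most $2s+1$ of the $\beta_j$ are nonzero. With $c_j=\bZ_j'y/T$,
\begin{equation}\label{cj}
c_j=\beta_j+\sum_{l=0}^pR_{jl}\beta_l+e_j,\qquad e_j=\bZ_j'(r_y+\epsilon)/T.
\end{equation}

A \emph{path} of length $h$ is a sequence $\pi=(0,j_1,\dots,j_h)$ in $\{0,\dots,p\}$. Write $j(\pi)$ for its last entry and $\pi l$ for its extension by $l$. Define weights and scalar parameters by
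\[
\omega_{(0)}=1,\qquad\omega_{\pi l}=R_{j(\pi)l}'\,\omega_\pi,\qquad b_\pi=\omega_\pi'\beta_{j(\pi)}.
\]
The target is $b_{(0)}=\sqrt n\alpha$. Equation (\ref{cj}) gives the exact identity
\begin{equation}\label{identity}
b_\pi=\omega_\pi'c_{j(\pi)}-\sum_{l=0}^pb_{\pi l}-\omega_\pi'e_{j(\pi)}.
\end{equation}
For every $\pi$, the sum has at most $2s+1$ nonzero terms.

\begin{framed}
\noindent Algorithm (\textbf{$k$-Step Estimation of $\alpha$}.)
\begin{enumerate}
\item Extract factors from $X$, and form $y$, $d$, $\bU_j$ and $\bZ_j$.
\item Run (\ref{iht}) on blocks $1,\dots,p$ with $z=d$ and $m=s$, and form $v$.
\item Set $m=2s+1$. Run (\ref{iht}) on blocks $0,\dots,p$ with $z=y$ to obtain $\widehat\beta$.
\item For paths of length $k+1$, set $\widehat b_\pi=\omega_\pi'\widehat\beta_{j(\pi)}$. For lengths $k,\dots,0$ in turn, set
\[
\widehat b_\pi=\omega_\pi'c_{j(\pi)}-\sum_{l=0}^p\big[H_m(\widehat b_{\pi0},\dots,\widehat b_{\pi p})\big]_l.
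\]
\item Report $\widehat\alpha_k=\widehat b_{(0)}/\sqrt n$.
\end{enumerate}
\end{framed}

Steps (1)--(3) take polynomial time. Since $\widehat\beta$ has at most $m$ nonzero blocks, a path of length $k$ ending in $j$ has $\widehat b_\pi=\omega_\pi'(c_j-\sum_lR_{jl}\widehat\beta_l)$. The vectors in parentheses can be computed in advance, so Step (4) takes $O(n^2(p+1)^k)$ operations.

The estimator $\widehat\alpha_0$ is an ordinary debiased estimator. The further steps help because they threshold \emph{after} summing over individuals. The estimation error in a block $\beta_j$ is of order $\sqrt{n/T}$, whereas the noise in a single linear combination of its entries is only of order $T^{-1/2}$. Thresholded sums are a standard way to estimate the sum of a sparse vector (Collier, Comminges and Tsybakov, 2017). The new element here is their recursive use through (\ref{identity}).

\section{Assumptions and Asymptotic Theory}\label{s:theory}

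\subsection{Regularity Conditions}

Let $\cG$ be the $\sigma$-field generated by $X$, $U$, $F$, the slopes and the additive effects. The loadings are nonrandom. Let $\eta_i,\epsilon_i\in\mathbb R^T$ be the errors of individual $i$.

\begin{assumption}[Errors]\label{a:err}
(i) The pairs $(\eta_i,\epsilon_i)$ are i.i.d., and they are independent across $i$ given $\cG$.
(ii) For all $u\in\mathbb R^T$,
\[
E[e^{u'\eta_i}\mid\cG]\le e^{C\|u\|^2},\qquad E[e^{u'\epsilon_i}\mid\cG,\eta_i]\le e^{C\|u\|^2}.
\]
(iii) $\sigma_\eta^2:=E\|\eta_i\|^2/T\ge c$ and $\sigma_{\eta\epsilon}:=E(\eta_i'\epsilon_i)^2/T\ge c$.
(iv) $L\le n$.
\end{assumption}

Part (ii) implies strict exogeneity. It permits conditional heteroskedasticity and weak serial dependence of unknown form.

\begin{assumption}[Factor Step]\label{a:fac}
$\|r_y\|+\|r_d\|=O_P(\sqrt N\Delta_n)$ for a sequence $\Delta_n\to0$.
\end{assumption}

\begin{assumption}[Design]\label{a:des}
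There is a symmetric invertible matrix $\Sigma$ such that all rows of $\Sigma$ and $\Sigma^{-1}$ have $\ell_1$ norm at most $\bar C$ and, with probability approaching one,
\[
\max_{1\le j,l\le p}\|\bU_j'\bU_l/T-\Sigma_{jl}I_n\|\le C\sqrt{L/T}.
\]
In addition, $\max_{1\le j\le p}(\|\bU_j'r_y\|+\|\bU_j'r_d\|)=O_P(\sqrt{TL})$.
\end{assumption}

Section \ref{s:factor} verifies the last two assumptions, with $\Delta_n=n^{-1/2}$.

\subsection{Main Results}

Define
\[
\psi_n=\frac sT\sqrt{\frac Ln}+\frac1{n\sqrt T}+\Delta_n^2.
\]
An oracle that knows all nuisance parameters has estimation error $\eta'\epsilon/\eta'\eta$.

\begin{theorem}\label{t:kstep}
Suppose Assumptions \ref{a:err}--\ref{a:des} hold and $s^2L=o(T)$. There is a constant $C_*$ such that, for every sequence of integers $k\ge0$,
\[
\widehat\alpha_k-\alpha=\frac{\eta'\epsilon}{\eta'\eta}+O_P\left(\psi_n+\frac sT\Big(\frac{C_*s^2L}T\Big)^{k/2}\right).
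\]
If also $N\Delta_n^4\to0$ and $n(C_*s^2L/T)^{k+1}=O(1)$, then
\[
\sqrt{nT}\,\sigma_{\eta\epsilon}^{-1/2}\sigma_\eta^2(\widehat\alpha_k-\alpha)\to^d\mathcal N(0,1).
\]
\end{theorem}

We call the last term of the remainder the incidental parameter bias, because it does not shrink with $n$. Suppose $n=O(T^a)$. The condition on $k$ holds with $k=\lfloor a/\delta\rfloor$ if $s^2L\le T^{1-\delta}$, and with $k=\lfloor a\rfloor$ if $s^2L=T^{o(1)}$. For $\Delta_n=n^{-1/2}$, the condition on the factor step is $T=o(n)$.

Confidence intervals follow by the method of Ibragimov and M\"uller (2010).

\begin{corollary}\label{c:ci}
Divide the individuals in advance into a fixed number $q\ge2$ of equal groups, each satisfying all conditions of Theorem \ref{t:kstep}. Let $\bar\alpha$ and $\widehat\sigma$ be the sample mean and standard deviation of the $q$ groupwise estimates $\widehat\alpha_k$. Then $[\bar\alpha\pm t_{q-1,1-\tau/2}\,\widehat\sigma/\sqrt q]$ has length $O_P(N^{-1/2})$ and coverage tending to $1-\tau$.
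\end{corollary}

To isolate the role of computation, we record what an unlimited search achieves. For $S\subset\{1,\dots,p\}$, let $\widehat\alpha(S)$ be the least squares coefficient on $d$ in the regression of $y$ on $d$ and $(\bU_j)_{j\in S}$, set to zero if it is undefined. Let $\widehat S$ minimize
\[
\osc(S)=\max_{|S'|\le s}|\widehat\alpha(S\cup S')-\widehat\alpha(S)|
\]
over $|S|\le s$. This rule picks the specification that is least sensitive to adding controls. Its comparison principle is that of Goldenshluger and Lepski (2011); see also Cai and Low (2004) on linear functionals over unions of convex sets.

\begin{proposition}\label{p:ex}
Under Assumptions \ref{a:err} and \ref{a:fac}, there is a constant $C_0$ such that, if $T\ge C_0s$, then $\widehat\alpha(\widehat S)-\alpha=\eta'\epsilon/\eta'\eta+O_P(\psi_n)$. Here $T$ may be fixed.
\end{proposition}

\section{Computational Lower Bounds}\label{s:lower}

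The lower bounds hold in a small submodel. Let $T\ge2$ and $s\le p$. Let $\cP_0$ consist of the laws (\ref{simple}) with the following properties:
\begin{itemize}
\item individuals are i.i.d., and the entries of $X$ are independent random signs;
\item $|\alpha|+\|\theta_i\|_1+\|\gamma_i\|_1\le2T^{-1/2}$;
\item Assumption \ref{a:err}(i)--(iii) holds for a sufficiently small absolute $c$ and a sufficiently large absolute $C$.
\end{itemize}
There are no factors or additive effects. When $s^2L=o(T)$ and $T\le n$, Proposition \ref{p:prim} shows that these laws satisfy Assumptions \ref{a:fac} and \ref{a:des}.

\subsection{Statistical Query Algorithms}

A \emph{query} is any square-integrable real function $\varphi$ of one individual's complete record $(y_i,d_i,X_i)$. The answer may be any number within $\{\Var(\varphi)/n\}^{1/2}$ of $E\varphi$, which is the accuracy of a sample average. A statistical query algorithm chooses its queries adaptively, may randomize, and may process the answers in any way. The model is due to Kearns (1998), and variance-scaled tolerances follow Feldman et al.\ (2017) and Feldman (2017). It is the usual abstraction of moment methods and of gradient or coordinate descent on penalized sample averages.

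\begin{theorem}\label{t:sq}
(i) Let $0\le k<s$. For every algorithm that makes at most $\binom p{k+1}/n$ queries, there are a law in $\cP_0$ and a valid rule for answering queries under which its output $\widetilde\alpha$ satisfies
\[
P\Big(|\widetilde\alpha-\alpha|\ge\tfrac14(12T)^{-(k+2)/2}\Big)\ge\tfrac25.
\]
(ii) Suppose $s^2L=o(T)$. For all large $n$ and every $k\ge0$, there is an algorithm with at most $3(p+1)^k$ queries such that, for all laws in $\cP_0$ and all valid answers,
\[
|\widetilde\alpha-\alpha|\le\frac C{\sqrt{nT}}+(Cs^2L)^{(k+1)/2}\,T^{-(k+2)/2}.
\]
\end{theorem}

The algorithm in (ii) is the recursion of Section \ref{s:model} without preliminary estimates.

\begin{corollary}\label{c:sq}
(i) Fix a non-integer $a>1$. Suppose $n\asymp T^a$, $s\ge\lfloor a\rfloor$, $s^2L=T^{o(1)}$ and $\log n=o(\log p)$. Then the number of queries necessary and sufficient for error $O_P((nT)^{-1/2})$, uniformly over $\cP_0$, is $p^{\lfloor a\rfloor+o(1)}$.

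(ii) Fix $s$ and $T\ge C_0s$, and suppose $L=o(n)$. Then $\widehat\alpha(\widehat S)$ is uniformly consistent over $\cP_0$, but no algorithm with at most $\binom ps/n$ queries is.
\end{corollary}

\subsection{Arbitrary Algorithms}

Split $\{1,\dots,p\}$ into $r$ consecutive nonempty intervals. In the \emph{noisy $r$-sparse parity problem} one observes $n$ i.i.d.\ pairs $(z,b)$, where $z$ is uniform on $\{\pm1\}^p$ and $b\in\{\pm1\}$. The task is to distinguish $E[b\mid z]=0$ from $E[b\mid z]=\frac12\prod_{j\in S}z_j$, where the unknown set $S$ has one element in each interval. The problem is widely conjectured to need time $p^{\Omega(r)}$; see Valiant (2015) for algorithms. The version without intervals reduces to this one by random partitioning, with $e^{O(r)}$ repetitions.

\begin{theorem}\label{t:parity}
Let $1\le r\le s$. Suppose an estimator satisfies $|\widetilde\alpha-\alpha|<\frac14(2T)^{-(r+1)}$ with probability at least $1-\tau$ under every law in $\cP_0$. Then one call to it, together with $O(npT)$ further operations, solves the noisy $r$-sparse parity problem with both error probabilities at most $\tau$.
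\end{theorem}

Thus, when $n\asymp T^a$, a uniformly $\sqrt{nT}$-consistent estimator solves the problem for every fixed $r\le s$ with $2r+1<a$. For fixed $T$ and $s$, a uniformly consistent estimator solves it with $r=s$.

The laws behind Theorems \ref{t:sq}(i) and \ref{t:parity} have binary outcomes and treatments, so the distribution of their errors depends on the controls. We make no hardness claim for homoskedastic Gaussian errors.

\subsection{The Sparsity Condition}

No amount of computation removes the restriction on $s$ in Theorem \ref{t:kstep}.

\begin{proposition}\label{p:stat}
For every estimator based on the full sample, there is a law in $\cP_0$ under which, with probability at least $1/3$,
\[
|\widetilde\alpha-\alpha|\ge\frac cT\min\Big\{1,\ s\sqrt{\log(1+p/s^2)/n}\Big\}.
\]
\end{proposition}

If $p\ge\max(n,s^3)$ and $T=o(n)$, then uniform $\sqrt{nT}$-consistency therefore requires $s^2L=O(T)$.

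\section{Conditions for the Factor Step and the Design}\label{s:factor}

Let $U_{(i)}$ be the $T\times p$ matrix with rows $U_{it}'$.

\begin{assumption}\label{a:prim}
(i) The vectors $f_i$, $\xi_t$, $\delta_t$ and the rows of $\Lambda_t$ have norm at most $C$. With probability approaching one, the sample covariance matrix of the $f_i$ has eigenvalues at least $c$.

(ii) $\operatorname{vec}U_{(i)}=\Gamma u_i$, where $\Gamma$ is nonrandom and $\|\Gamma\|\le C$. The entries of $u_1,\dots,u_n$ are independent, standardized, uniformly sub-Gaussian and independent of $F$.

(iii) $\max_i\|\widehat f_i-H'(f_i-\bar f)\|=O_P(n^{-1/2})$ for a matrix $H$ with $\|H\|+\|H^{-1}\|=O_P(1)$.

(iv) $\max_i(\|\theta_i\|_1+\|\gamma_i\|_1)\le C$ and $s\le T\le n$.
\end{assumption}

Part (iii) concerns only the equation for $X$, so heterogeneous slopes do not affect it. For principal components, Hansen and Liao (2019, Lemma C.1 of the arXiv version) bound its left side by $O_P(n^{-1/2}+\{\log n/(pT)\}^{1/2})$ under their pervasiveness and weak dependence conditions. This gives (iii) when $n\log n=O(pT)$.

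\begin{proposition}\label{p:prim}
Assumption \ref{a:prim} implies Assumption \ref{a:fac} with $\Delta_n=n^{-1/2}$. Suppose further that $L\le T$, that $\sum_j\max_i(|\theta_{ij}|+|\gamma_{ij}|)\le CL$, and that the rows of $\Sigma=E[U_{(i)}'MU_{(i)}]/T$ and of $\Sigma^{-1}$ have $\ell_1$ norm at most $\bar C$. Then Assumption \ref{a:des} holds.
\end{proposition}

\appendix

\section{Proofs for Section \ref{s:theory}}

\subsection{Two Lemmas}

\begin{lemma}\label{l:conc}
Let $z$ be a random vector with $Ee^{u'z}\le e^{C\|u\|^2}$ for all $u$. There is a constant $C'$ such that, for every fixed matrix $B$ and every $x>0$,
\[
P\big(\|Bz\|>C'\|B\|\sqrt{\operatorname{rank}B+x}\big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
The unit sphere in the range of $B$ has a $1/2$-net with at most $5^{\operatorname{rank}B}$ points. The norm $\|Bz\|$ is at most twice the maximum of $u'Bz$ over this net. Apply Chernoff's inequality and a union bound.
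\end{proof}

By Assumption \ref{a:err}, the lemma applies to $\eta\in\mathbb R^N$ given $\cG$, and to $\epsilon$ given $(\cG,\eta)$. Hence $E\|\eta_i\|^4\le CT^2$ and $E(\eta_i'\epsilon_i)^4\le CT^2$. Also $E\eta_i'\epsilon_i=0$, and $I-Q$ has rank at most $n+(K+1)T$. Therefore
\begin{equation}\label{basic}
\|\eta\|^2/N=\sigma_\eta^2+o_P(1),\qquad\eta'\epsilon=O_P(\sqrt N),\qquad\|(I-Q)\eta\|=O_P(\sqrt{n+T}).
\end{equation}
We will repeatedly use the elementary bound
\begin{equation}\label{psi}
\big(\sqrt{sn}+\sqrt T+\sqrt N\Delta_n\big)/N\le C\psi_n.
\end{equation}

\begin{lemma}\label{l:thr}
Let $\beta$ have at most $m$ nonzero blocks.

(i) If $\max_j\|\widetilde b_j-\beta_j\|\le\lambda$, then $b=H_m(\widetilde b)$ satisfies $\max_j\|b_j-\beta_j\|\le2\lambda$ and $\sum_j\|b_j-\beta_j\|\le3m\lambda$.

(ii) Suppose $c_j=\beta_j+\sum_lR_{jl}\beta_l+e_j$, where $\|R_{jl}\|\le1/(6m)$ and $\|e_j\|\le\lambda$ for all $j,l$. Then the output $b$ of (\ref{iht}) satisfies $\max_j\|b_j-\beta_j\|\le5\lambda+T^{-1/2}$.
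\end{lemma}

\begin{proof}
(i) Each retained block has error at most $\lambda$. If a block $j$ with $\beta_j\ne0$ is discarded, then some block $l$ with $\beta_l=0$ is retained. Thus $\|\widetilde b_j\|\le\|\widetilde b_l\|\le\lambda$, and so $\|\beta_j\|\le2\lambda$. There are at most $m$ blocks of each kind.

(ii) Let $E_h=\sum_j\|b_j^{(h)}-\beta_j\|$. The argument of $H_m$ in (\ref{iht}) is blockwise within $\lambda+E_h/(6m)$ of $\beta$. By (i), $E_{h+1}\le3m\lambda+E_h/2$. Moreover $E_0\le m(\max_j\|c_j\|+\lambda)+E_0/6$. It follows that $E_{h_0}\le8m\lambda+2mT^{-1/2}$. Apply the first bound in (i) to the last iteration.
\end{proof}

\subsection{Proof of Theorem \ref{t:kstep} and Corollary \ref{c:ci}}

Work on the event in Assumption \ref{a:des}, and write $\varrho_1=C\sqrt{L/T}$ for the bound there. The entries of $\widehat\Sigma-\Sigma$ are at most $\varrho_1$ in absolute value. Since $\Sigma^{-1}$ is feasible in the definition of $\widehat\Theta$, the entries of $\widehat\Theta\Sigma-I_p$ are at most $2\bar C\varrho_1$. Hence, for $j,l\ge1$,
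\begin{equation}\label{coh}
\|R_{jl}\|\le\varrho:=3\bar C\varrho_1,\qquad\|\bU_j\|+\|\bZ_j\|\le C\sqrt T.
\end{equation}
Let $m=2s+1$. Then $3m\varrho\le(C_*s^2L/T)^{1/2}$ for a constant $C_*$. This is at most $1/2$ for large $n$.

\textbf{Step 1: The treatment residual.} Lemma \ref{l:conc}, Assumption \ref{a:des} and $L\le n$ give
\[
\max_{j\ge1}\|\bU_j'(\eta+r_d)\|=O_P(\sqrt N).
\]
Any bound of this form also holds with $\bZ_j$ in place of $\bU_j$, because the rows of $\widehat\Theta$ have bounded $\ell_1$ norm. Let $\phi_j=\gamma_{\cdot j}-\widehat\gamma_j$. At most $2s$ of these blocks are nonzero, and Lemma \ref{l:thr}(ii) gives $\max_j\|\phi_j\|=O_P(\sqrt{n/T})$. For $\bU\phi=\sum_{l\ge1}\bU_l\phi_l$ we obtain
\begin{gather*}
\max_{j\ge1}\|\bU_j'\bU\phi\|\le T(\bar C+2s\varrho_1)\max_l\|\phi_l\|=O_P(\sqrt N),\\
\|\bU\phi\|^2=\sum_{j\ge1}\phi_j'\bU_j'\bU\phi=O_P(sn).
\end{gather*}
Since $v=Q\eta+r_d+\bU\phi$, it follows that
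\begin{equation}\label{v}
\max_{j\ge1}(\|\bU_j'v\|+\|\bZ_j'v\|)=O_P(\sqrt N),\qquad\|v-\eta\|=O_P\big(\sqrt{sn}+\sqrt T+\sqrt N\Delta_n\big).
\end{equation}
In particular, $\|v\|^2/N=\sigma_\eta^2+o_P(1)$. Therefore $\|\bZ_0\|=O_P(\sqrt T)$ and
\[
\varrho_0:=\max_j\max(\|R_{0j}\|,\|R_{j0}\|)=O_P(T^{-1/2}).
\]
As $L\to\infty$, we have $\varrho_0\le\varrho$ with probability approaching one. We restrict attention to this event.

\textbf{Step 2: The leading term.} We have $e_0/\sqrt n=v'(\epsilon+r_y)/\|v\|^2$. The vector $r_y$ is $\cG$-measurable and $Qr_y=r_y$. So Assumptions \ref{a:fac} and \ref{a:des} give
\begin{equation}\label{vr}
v'r_y=\eta'r_y+r_d'r_y+\sum_{j\ge1}\phi_j'\bU_j'r_y=O_P\big(\sqrt N\Delta_n+N\Delta_n^2+s\sqrt{nL}\big)=O_P(N\psi_n).
\end{equation}
The vector $v$ is $(\cG,\eta)$-measurable, so $(v-\eta)'\epsilon=O_P(1)\|v-\eta\|$. By (\ref{basic}),
\[
\eta'\epsilon\,(\|v\|^{-2}-\|\eta\|^{-2})=O_P(1)\|v-\eta\|/N.
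\]
Together with (\ref{psi}) and (\ref{v}), these bounds yield
\begin{equation}\label{lead}
e_0/\sqrt n=\eta'\epsilon/\eta'\eta+O_P(\psi_n).
\end{equation}

\textbf{Step 3: The errors along paths.} Let $\chi=\max_{j\ge0}\|\bZ_j'r_y\|/T$. Assumption \ref{a:des} and (\ref{vr}) give $\chi=O_P(\sqrt{L/T}+\sqrt n\psi_n)$. By Lemma \ref{l:conc}, $\max_j\|e_j\|\le O_P(\sqrt{n/T})+\chi$. Lemma \ref{l:thr}(ii) then gives
\[
\lambda_*:=\max_j\|\widehat\beta_j-\beta_j\|\le O_P(\sqrt{n/T})+5\chi.
\]
A path of length $h\ge1$ has $\|\omega_\pi\|\le\varrho_0\varrho^{h-1}$. Both $\omega_\pi$ and $\bZ_{j(\pi)}$ are $(\cG,\eta)$-measurable. Apply Lemma \ref{l:conc} to the scalar $\omega_\pi'\bZ_{j(\pi)}'\epsilon$ with $x=h\log\{n(p+1)\}$. There are $(p+1)^h$ paths of length $h$, so the failure probabilities over all paths sum to at most $\sum_{h\ge1}n^{-h}\to0$. Hence there is a single random variable $\vartheta=O_P(\sqrt{L/T})$ such that, with probability approaching one,
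\begin{equation}\label{noise}
|\omega_\pi'e_{j(\pi)}|\le\varrho_0\varrho^{h-1}(\vartheta\sqrt h+\chi)
\end{equation}
for all $h\ge1$ and all paths of length $h$.

\textbf{Step 4: The recursion.} Let $\mathcal E_h$ be the maximum of $|\widehat b_\pi-b_\pi|$ over paths of length $h$. Then $\mathcal E_{k+1}\le\varrho_0\varrho^k\lambda_*$. For each $\pi$, the vector $(b_{\pi l})_l$ has at most $m$ nonzero entries. So (\ref{identity}), Lemma \ref{l:thr}(i) and (\ref{noise}) give
\[
\mathcal E_h\le\varrho_0\varrho^{h-1}(\vartheta\sqrt h+\chi)+3m\mathcal E_{h+1}\quad(1\le h\le k),\qquad|\widehat b_{(0)}-b_{(0)}-e_0|\le3m\mathcal E_1.
\]
Iterating and using $3m\varrho\le1/2$,
\begin{align*}
|\sqrt n(\widehat\alpha_k-\alpha)-e_0|&\le3m\varrho_0\Big\{\sum_{h=1}^k(3m\varrho)^{h-1}(\vartheta\sqrt h+\chi)+(3m\varrho)^k\lambda_*\Big\}\\
&=O_P\Big(\frac s{\sqrt T}\Big)\Big\{\sqrt{\frac LT}+\sqrt n\psi_n+(3m\varrho)^k\sqrt{\frac nT}\Big\}.
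\end{align*}
The $O_P$ factor can be taken not to depend on $k$. Dividing by $\sqrt n$ and using (\ref{lead}) proves the expansion.

\textbf{Step 5: The limit distribution.} Under the additional conditions, $\sqrt N\psi_n\to0$. The square of $\sqrt N$ times the bias term equals $n(C_*s^2L/T)^{k+1}/(C_*L)$, which tends to zero. The variables $\eta_i'\epsilon_i/\sqrt T$ are i.i.d.\ and centered, with variance $\sigma_{\eta\epsilon}\ge c$ and bounded fourth moment. Lyapunov's theorem and (\ref{basic}) complete the proof of the theorem.

For the corollary, the leading terms of the $q$ groups are i.i.d. After a common normalization, the $q$ estimation errors thus converge jointly to independent standard normal variables. The claim follows from the continuous mapping theorem. \qed

\subsection{Proof of Proposition \ref{p:ex}}

Let $\mathcal S$ be the family of sets $S\supset J$ with $|S|\le2s$, so $\log|\mathcal S|\le CsL$. Let $P_S$ be the projection onto the columns of $(\bU_j)_{j\in S}$. It is $\cG$-measurable and has rank at most $2sn$, and $M_S=Q-P_S$ is a projection. For $S\in\mathcal S$, (\ref{block}) gives
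\[
v_S:=M_Sd=\eta-(I-Q)\eta-P_S\eta+M_Sr_d,\qquad\widehat\alpha(S)-\alpha=\frac{v_S'(\epsilon+r_y)}{\|v_S\|^2},
\]
provided $v_S\neq0$. All bounds below are uniform over $\mathcal S$.

By Lemma \ref{l:conc} and $L\le n$, there is a constant $C_1$ such that $\|P_S\eta\|^2\le C_1sn$ with probability approaching one. So $\|v_S-\eta\|=O_P(\sqrt{sn}+\sqrt T+\sqrt N\Delta_n)$. If $C_0$ is large, we also have $\|v_S\|^2\ge cN$ with probability approaching one. Further applications of the lemma give
\begin{align*}
(v_S-\eta)'\epsilon&=O_P\big(\sqrt{n+T}+(\sqrt{sn}+\sqrt N\Delta_n)\sqrt{sL}\big),\\
v_S'r_y=\eta'M_Sr_y+r_d'M_Sr_y&=O_P\big(\sqrt N\Delta_n\sqrt{sL}+N\Delta_n^2\big).
\end{align*}
Both are $O_P(N\psi_n)$, because $2\sqrt N\Delta_n\sqrt{sL}\le N\Delta_n^2+s\sqrt{nL}$. Treating the denominator as in Step 2 above, we obtain
\[
\mathcal E:=\max_{S\in\mathcal S}|\widehat\alpha(S)-\alpha-\eta'\epsilon/\eta'\eta|=O_P(\psi_n).
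\]
Finally, $\widehat S\cup J\in\mathcal S$, and $|\widehat\alpha(\widehat S)-\widehat\alpha(\widehat S\cup J)|\le\osc(\widehat S)\le\osc(J)\le2\mathcal E$. \qed

\section{Proofs for Section \ref{s:lower}}

In this appendix $y,d,x_1,\dots,x_p\in\mathbb R^T$ denote the record of a single individual. Let $P_0$ be the uniform law on sign vectors, with expectation $E_0$. It belongs to $\cP_0$ and has $\alpha=0$.

\subsection{Hiding a Treatment Effect}

We use two kernels on $\{\pm1\}^T$: the sign kernel $W(x,z)=\operatorname{sgn}(x'z)$, with $\operatorname{sgn}0=0$, and the linear kernel $W(x,z)=x'z/T$. Each is symmetric, odd in each argument and bounded by one. For uniform $x$, symmetry gives
\[
E_x[xW(x,z)]=\kappa z,\qquad\kappa=E_x[x'z\,W(x,z)]/T.
\]
The linear kernel has $\kappa=1/T$. The sign kernel has $(3T)^{-1/2}\le\kappa\le T^{-1/2}$, by $E(x'z)^2=T$, $E(x'z)^4\le3T^2$ and H\"older's inequality. Define $W_1=W$ and $W_{h+1}(x,z)=E_u[W(x,u)W_h(u,z)]$, with $u$ uniform. Then $W_h$ has the same properties, with $\kappa^h$ in place of $\kappa$.

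Fix a set $S$ of $r$ controls, and relabel them $x_1,\dots,x_r$ in increasing order. Let $E_l$ denote averaging over $x_l$, and define
\[
\Phi=W(y,x_1)W(x_1,x_2)\cdots W(x_r,d),\qquad\Psi_S=\prod_{l=1}^r(E_l-\mathrm{Id})\,\Phi.
\]
Then $|\Psi_S|\le2^r$, and averaging $\Psi_S$ over any one control in $S$ gives zero. Consequently, under $P_0$, the functions $\Psi_S$ for distinct sets of size $r$ are centered and mutually orthogonal.

\begin{lemma}\label{l:hide}
Let $1\le r\le s$ and $0\le\varsigma\le1$. The law $P_{S,\varsigma}$ with density $1+\varsigma2^{-r-2}\Psi_S$ relative to $P_0$ is the law of the observed record in a member of $\cP_0$ with $J=S$ and $\alpha=\varsigma2^{-r-2}\kappa^{r+1}$.
\end{lemma}

\begin{proof}
For $B\subset\{1,\dots,r\}$, let $\Phi_B$ be the average of $\Phi$ over the $x_l$ with $l\notin B$. Then $\Psi_S=\sum_B(-1)^{|B|}\Phi_B$ and $\Phi_\emptyset=W_{r+1}(y,d)$. If $B$ has least element $l_1$ and greatest element $l_2$, then
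\[
\Phi_B=W_{l_1}(y,x_{l_1})\,V_B\,W_{r+1-l_2}(x_{l_2},d),
\]
where $V_B$ depends only on the controls and $|V_B|\le1$.

Independently draw uniform controls, a uniform subset $B$ and a uniform sign $u$. Put
\[
A_d=\tfrac u2W_{r+1-l_2}(x_{l_2},d),\qquad A_y=\tfrac u2(-1)^{|B|}V_BW_{l_1}(y,x_{l_1}),
\]
with $A_d=A_y=0$ if $B=\emptyset$. Draw $d$ with density $1+A_d$ relative to the uniform law. Then draw $y$ with density $1+\varsigma\{A_y+2^{-r-2}W_{r+1}(y,d)\}$. The perturbations are odd, so both densities integrate to one. Both take values in $[3/8,13/8]$.

The product of the two densities, averaged over $u$, is
\[
1+\varsigma2^{-r-2}\Phi_\emptyset+\tfrac\varsigma4(-1)^{|B|}\Phi_B1\{B\ne\emptyset\}.
\]
Averaging over $B$ gives $1+\varsigma2^{-r-2}\Psi_S$, as required.

The conditional means are
\begin{align*}
E[d\mid X,B,u]&=\tfrac u2\kappa^{r+1-l_2}x_{l_2},\\
E[y\mid d,X,B,u]&=\varsigma2^{-r-2}\kappa^{r+1}d+\tfrac{\varsigma u}2(-1)^{|B|}V_B\kappa^{l_1}x_{l_1},
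\end{align*}
where the terms in $x$ are absent if $B=\emptyset$. These equations define $\gamma_i$, $\theta_i$ and $\alpha$, and $|\alpha|+\|\theta_i\|_1+\|\gamma_i\|_1\le2\kappa\le2T^{-1/2}$.

Let $\eta_i$ and $\epsilon_i$ be the deviations from these means. The densities are at most $2$, so linear forms in $d$ and $y$ have conditional tail probabilities at most twice those for uniform signs. After centering, this gives Assumption \ref{a:err}(ii) with an absolute constant. The bounds hold given $(X,B,u)$ and $(X,B,u,d)$, and hence also given the smaller $\sigma$-fields in the assumption. The densities are at least $3/8$, so $E\|\eta_i\|^2\ge3T/8$ and $E(\eta_i'\epsilon_i)^2\ge(3/8)E\|\eta_i\|^2$. This is part (iii). Part (i) holds when individuals are drawn independently.
\end{proof}

\subsection{Proof of Theorem \ref{t:sq} and Corollary \ref{c:sq}}

\textbf{Part (i).} Use the sign kernel with $r=k+1$ and $\varsigma=1$. Under each law $P_{S,1}$ the treatment coefficient is
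\[
\alpha_r=2^{-r-2}\kappa^{r+1}\ge\tfrac12(12T)^{-(k+2)/2}.
\]
Write $E_S$ and $\Var_S$ for its moments. The functions $2^{-r-2}\Psi_S$ are centered, orthogonal and bounded by $1/4$. As in Blum et al.\ (1994), Bessel's inequality gives, for every query $\varphi$,
\[
\sum_{|S|=r}(E_S\varphi-E_0\varphi)^2\le\Var_0(\varphi)/16.
\]
Each density is at least $3/4$, so $\Var_S(\varphi)\ge\frac34\Var_0(\varphi)$. Hence $E_0\varphi$ is a valid answer under $P_{S,1}$ for all but at most $n/12$ sets $S$.

Answer $E_0\varphi$ whenever this is valid, and give the true mean otherwise. Fix the random seed of the algorithm, and consider the queries it makes under $P_0$. For at least $11/12$ of the sets $S$, all of these queries receive the same answers under $P_{S,1}$, and the output is the same.

If $P_0(|\widetilde\alpha|\ge\alpha_r/2)\ge2/5$, the claim holds for $P_0$. Otherwise, averaging over the seed and $S$ shows that, for some $S$, we have $|\widetilde\alpha|<\alpha_r/2$ with probability at least $3/5-1/12>2/5$ under $P_{S,1}$. The claim then holds for that law.

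\textbf{Part (ii).} Set $x_0=d$, $z_0=Td/\|d\|^2$, $z_j=x_j$ for $j\ge1$, and $\beta=(\alpha,\theta_i')'$. Define the scalars $R_{jl}=z_j'x_l/T-1\{j=l\}$ and $c_j=z_j'y/T$. Then
\[
c_j=\beta_j+\sum_lR_{jl}\beta_l+z_j'\epsilon_i/T.
\]
Let $\mathcal A$ be the event that $\|d\|^2\ge c_1T$ and $\max_{j,l}|R_{jl}|\le\varrho:=C_1\sqrt{L/T}$. It depends only on $(X,d)$.

We claim that $P(\mathcal A)\ge c$ for suitable $c_1$ and $C_1$ and all large $n$. Indeed, $\|d-\eta_i\|\le2$, and the Paley--Zygmund inequality bounds $P(\|\eta_i\|^2\ge T\sigma_\eta^2/2)$ away from zero. By sub-Gaussian tail bounds, all $|x_j'x_l|$ with $j\ne l$ are at most $C\sqrt{TL}$ with probability tending to one. Finally, $R_{jj}=0$ for all $j$.

Define the scalar weights $\omega_\pi$ as in Section \ref{s:model}. Query $1_{\mathcal A}$, and query $\varphi_\pi=1_{\mathcal A}\omega_\pi c_{j(\pi)}$ for all paths of length $h\le k$. This takes at most $3(p+1)^k$ queries. Put $b_\pi=E[1_{\mathcal A}\omega_\pi\beta_{j(\pi)}]$. Strict exogeneity gives
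\[
b_\pi=E\varphi_\pi-\sum_lb_{\pi l},\qquad b_{(0)}=\alpha P(\mathcal A),
\]
and $b_{\pi l}=0$ unless $l\in J\cup\{0\}$.

Since $E[1_{\mathcal A}c_j^2]\le C/T$, the answer to $\varphi_\pi$ has error at most $C\varrho^h/\sqrt N$. For paths of length $k+1$, set $\widehat b_\pi=0$, which has error at most $2\varrho^{k+1}/\sqrt T$. Now run the recursion in Step (4) of the algorithm with $m=s+1$, using the answers in place of $\omega_\pi'c_{j(\pi)}$. Lemma \ref{l:thr}(i) gives
\[
|\widehat b_{(0)}-b_{(0)}|\le\frac C{\sqrt N}\sum_{h=0}^k(3m\varrho)^h+\frac{2(3m\varrho)^{k+1}}{\sqrt T},
\]
where $3m\varrho\le1/2$ for large $n$. Let $\widetilde\alpha$ be $\widehat b_{(0)}$ divided by the answer to $1_{\mathcal A}$. The error in this denominator contributes at most $C|\alpha|/\sqrt n\le C/\sqrt N$. This proves (ii).

\textbf{The corollary.} In the setting of Corollary \ref{c:sq}(i), $N^{-1/2}\asymp T^{-(a+1)/2}$. Part (ii) of the theorem with $k=\lfloor a\rfloor$ gives sufficiency, because $k+1>a$. Part (i) with $k=\lfloor a\rfloor-1$ gives necessity, because $k+1<a$ and $\binom p{\lfloor a\rfloor}/n=p^{\lfloor a\rfloor-o(1)}$. Corollary \ref{c:sq}(ii) follows from Propositions \ref{p:ex} and \ref{p:prim}, and from part (i) of the theorem with $k=s-1$. \qed

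\subsection{Proof of Theorem \ref{t:parity}}

For the linear kernel,
\[
\Psi_S=T^{-(r+1)}\,y'(I-x_1x_1')\cdots(I-x_rx_r')\,d.
\]
The $(t,t')$ entry of $I-xx'$ is $-x_tx_{t'}1\{t\ne t'\}$. Let $t_0,\dots,t_r$ be independent uniform periods, and let $\mathcal T$ be the event that $t_{l-1}\ne t_l$ for all $l$. Then
\begin{equation}\label{par}
\Psi_S=(-1)^rE_{t_0,\dots,t_r}\Big[1_{\mathcal T}\,y_{t_0}d_{t_r}\prod_{l=1}^rx_{l,t_{l-1}}x_{l,t_l}\Big].
\end{equation}

Convert each pair $(z,b)$ into one record, as follows. Draw $t_0,\dots,t_r$, and toss a coin with success probability $2^{-r-1}$. Unless the toss succeeds and $\mathcal T$ occurs, output a draw from $P_0$. Otherwise:
\begin{itemize}
\item for each $l$ and each control $j$ in the $l$th interval, draw $x_j$ uniformly subject to $x_{j,t_{l-1}}x_{j,t_l}=z_j$;
\item draw $(y,d)$ uniformly subject to $y_{t_0}d_{t_r}=(-1)^rb$.
\end{itemize}
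In this second case, the conditional density relative to $P_0$ is
\[
\{1+(-1)^rb\,y_{t_0}d_{t_r}\}\prod_{j=1}^p\{1+z_jx_{j,t_{l(j)-1}}x_{j,t_{l(j)}}\},
\]
where $l(j)$ is the interval containing $j$.

If $E[b\mid z]=0$, this density averages to one over $(z,b)$, so the record has law $P_0$. If $E[b\mid z]=\frac12\prod_{j\in S}z_j$, it averages to
\[
1+\tfrac12(-1)^ry_{t_0}d_{t_r}\prod_{j\in S}x_{j,t_{l(j)-1}}x_{j,t_{l(j)}}.
\]
By (\ref{par}), the record then has law exactly $P_{S,1}$. Lemma \ref{l:hide} gives $\alpha=\frac12(2T)^{-(r+1)}$ for this law. Comparing $\widetilde\alpha$ with $\frac14(2T)^{-(r+1)}$ therefore decides the problem. \qed

\subsection{Proof of Proposition \ref{p:stat}}

Fix $s$ disjoint groups of $\lfloor p/s\rfloor$ controls, and form $S$ by drawing one control uniformly from each. Given $S$, let each individual draw $j\in S$ uniformly and follow $P_{\{j\},\varsigma}$ with the sign kernel. The resulting law belongs to $\cP_0$ and has $\alpha=\varsigma\kappa^2/8\ge\varsigma/(24T)$. Its density is $1+\frac\varsigma{8s}\sum_{j\in S}\Psi_{\{j\}}$.

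The $\Psi_{\{j\}}$ are centered and orthogonal, with second moments at most one. Let $x=n\varsigma^2/(64s^2)$, and let $S'$ be an independent copy of $S$. The likelihood ratio of the sample, averaged over $S$, has second moment at most
\[
Ee^{x|S\cap S'|}\le\exp\{2s^2(e^x-1)/p\}.
\]
Take $\varsigma=\min\{1,\,8s\sqrt{\log(1+p/(8s^2))/n}\}$. The bound is then at most $e^{1/4}$, so the total variation distance from $P_0^{\otimes n}$ is below $1/3$. The usual two-point argument gives an error of at least $\varsigma/(48T)$ with probability at least $1/3$. \qed

\section{Proof of Proposition \ref{p:prim}}

Bounds are uniform over $i\le n$. They are uniform over $j\in J$ for the first claim, where $\log s\le T$, and over all $j\le p$ for the second, where $L\le T$.

\textbf{Step 1: The error in $\widehat U_j$.} Let $\widetilde F$ be the centered version of $F$. Put $G=(1_n,\widehat FH^{-1})$ and $G_0=(1_n,\widetilde F)$. The rows of $G-G_0$ are $O_P(n^{-1/2})$, so $\|G-G_0\|_F=O_P(1)$. Thus $\|(G'G)^{-1}\|=O_P(1/n)$ and $\max_i\Pi_{ii}=O_P(1/n)$. Since $(I-\Pi)F=(I-\Pi)(\widetilde F-\widehat FH^{-1})$, the rows of this matrix are also $O_P(n^{-1/2})$.

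Given $F$, the vector $\operatorname{vec}U_j$ satisfies the hypothesis of Lemma \ref{l:conc}. That lemma gives $\|G_0'U_j\|=O_P(\sqrt{nT})$. The same argument, with nets on both spheres, gives $\|U_j\|=O_P(\sqrt n)$. Hence $\|G'U_j\|=O_P(\sqrt{nT})$.

Let $\Lambda_{(j)}$ be the $T\times K$ matrix of loadings of control $j$. Then
\[
\widehat U_j-U_jM=(I-\Pi)F\Lambda_{(j)}'M-G(G'G)^{-1}G'U_jM.
\]
Put $A=\big((I-\Pi)F,\ G/\sqrt n\big)$, an $n\times(2K+1)$ matrix with rows $a_i'$. We have shown that
\begin{equation}\label{AB}
\widehat U_j-U_jM=AB_j,\qquad\|a_i\|=O_P(n^{-1/2}),\qquad\|B_j\|=O_P(\sqrt T).
\end{equation}
Likewise $Q(F\Xi')=AB_0$ with $\|B_0\|=O_P(\sqrt T)$. It also follows that $\|\widehat U_j\|=O_P(\sqrt n)$.

\textbf{Step 2: Assumption \ref{a:fac}.} By (\ref{ry}), $r_y=Qr^0$, where row $i$ of $r^0$ is $a_i'(B_0-\sum_{j\in J}\theta_{ij}B_j)$. As $\|\theta_i\|_1\le C$, we obtain $\|r_y\|\le\|r^0\|_F=O_P(\sqrt T)$. The same argument applies to $r_d$.

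\textbf{Step 3: The Gram matrices.} Let $\bD_jb=\diag(b)\widehat U_j$, so that $\bU_j=\bD_j-\Pi\bD_j$. Let $q_1,\dots,q_{K+1}$ be an orthonormal basis of the range of $\Pi$. Then
\[
\|\Pi\bD_jb\|_F^2\le\|\widehat U_j\|^2\sum_h\|\diag(b)q_h\|^2\le\|\widehat U_j\|^2\max_i\Pi_{ii}\,\|b\|^2.
\]
So $\|\Pi\bD_j\|=O_P(1)$, and hence $\|\bU_j'\bU_l-\bD_j'\bD_l\|=O_P(1)$.

Write $U_{ij},\widehat U_{ij}\in\mathbb R^T$ for the $i$th rows of $U_j$ and $\widehat U_j$. The matrix $\bD_j'\bD_l$ is diagonal, with entries $\widehat U_{ij}'\widehat U_{il}$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that, for a fixed matrix $B$, with probability at least $1-2e^{-x}$,
\[
|u_i'Bu_i-Eu_i'Bu_i|\le C(\|B\|_F\sqrt x+\|B\|x).
\]
The variable $U_{ij}'MU_{il}$ is such a form, with $\|B\|\le C$ and $\|B\|_F\le C\sqrt T$. Take $x=3L$. With probability approaching one,
\[
\max_{i,j,l}|U_{ij}'MU_{il}/T-\Sigma_{jl}|\le C\sqrt{L/T}.
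\]
By (\ref{AB}), replacing $MU_{ij}$ and $MU_{il}$ by $\widehat U_{ij}$ and $\widehat U_{il}$ changes these ratios by $O_P(n^{-1/2})$. Since $n^{-1/2}+T^{-1}=o(\sqrt{L/T})$, the first part of Assumption \ref{a:des} follows.

\textbf{Step 4: The cross products.} For $j\in J\cup\{0\}$ and every $l$,
\[
\sum_i(a_i'B_j\widehat U_{il})^2\le(2K+1)\max_i\|a_i\|^2\,\|B_j\|^2\|\widehat U_l\|^2=O_P(T).
\]
The inequality $(\sum_j\theta_{ij}x_j)^2\le\|\theta_i\|_1\sum_j|\theta_{ij}|x_j^2$ now gives
\[
\|\bD_l'r^0\|^2=O_P(T)\Big(1+\sum_j\max_i|\theta_{ij}|\Big)=O_P(TL).
\]
Finally, $\|\bU_l'r_y\|\le\|\bD_l'r^0\|+\|\Pi\bD_l\|\,\|r^0\|_F=O_P(\sqrt{TL})$. The same argument applies to $r_d$. \qed

\end{document}
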